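# Upper Bounds for Deletion Codes and List-Decodable Insertion-Deletion Codes Defined by Checksums

Claude

*Autonomous unpublished manuscript*

## Abstract

A checksum adds up position-dependent functions of the short substrings of a binary string, with values in an abelian group $G$. We study codes whose membership is an arbitrary function of such a checksum, where the substrings have length at most $0.01\log n$ and $\log|G|\le n^{0.01}$. For one deletion, this class contains the order-optimal Varshamov–Tenengolts codes. We prove that for every fixed $k\ge2$, a $k$-deletion code in this class has size $O_k(2^n/n^{k+1/500})$, which is polynomially smaller than Levenshtein's upper bound. More generally, a code in this class that is $t$-list decodable from any mixture of $k$ insertions and deletions has size $O_k(2^nt/n^{k+1/(500t)})$. The bound still holds if we start from any code in the class and discard every codeword that lies in an oversized list. For such expurgated codes, it matches the random coding bound up to the coefficient of $1/t$ in the exponent. In particular, they can have size $\Omega_k(2^nt/n^k)$ if and only if $t=\Omega(\log n)$, for $t\le n^k$.

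## 1 Introduction

A set $\mathcal C\subseteq\{0,1\}^n$ is a *$k$-deletion code* if deleting $k$ bits from two different elements never produces the same string. Write $d(x,z)$ for the least number of insertions and deletions that turn $x$ into $z$. We say that $\mathcal C$ is *$t$-list decodable from $k$ insertions and deletions* if every binary string $z$ has at most $t$ codewords $x$ with $d(x,z)\le k$. For $t=1$, these are exactly the $k$-deletion codes.

Levenshtein [Lev66] proved that the largest size $D(n,k)$ of a $k$-deletion code satisfies
$$\Omega_k(2^n/n^{2k})\le D(n,k)\le O_k(2^n/n^k).$$
For $k=1$, the upper bound is attained by the Varshamov–Tenengolts (VT) codes [VT65], which fix $\sum_i ix_i$ modulo $n+1$. For $k\ge2$, the lower bound was improved by a logarithmic factor in [ABGHK24] and by a factor of $n^{1-o(1)}$ in [EG26]. Improvements to the upper bound, such as [CK14], affect only the constant.

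Lin [Lin26] showed that with lists of size $t\le n^k$, there are codes for $k$ deletions of size $\Omega_k(2^nt\log^{1/t}n/n^{k+k/t})$. This meets the packing bound $O_k(2^nt/n^k)$ once $t=\Omega(\log n)$. For fixed $t$, Con, Gabrys, Singhvi and Yaakobi [CGSY26] obtained the exponent $k+k/t$ explicitly, allowing insertions and substitutions as well. They take a union of syndrome classes of a binary matrix and discard offending words, extending a construction of [GSY26].

For $k=1$, a union of $t$ VT codes avoids the loss of $n^{k/t}$. It is natural to ask whether better weights, moduli or syndrome classes could avoid it for larger $k$. Linear codes cannot, since a linear code correcting one deletion has rate at most $1/2$ [AFC07]. That obstruction does not apply to VT-type codes or to expurgated codes.

**Our results.** We show that a loss of this form is unavoidable for checksum constructions whenever $k\ge2$.

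**Definition 1.1.** Let $G$ be a finite abelian group. A *checksum of width $w$* is a map
$$F(x)=\sum_{i=1}^{n-w+1}f_i(x_ix_{i+1}\cdots x_{i+w-1}),$$
where the functions $f_i:\{0,1\}^w\to G$ are arbitrary. A *checksum code* is a set $\mathcal C=\{x\in\{0,1\}^n:F(x)\in U\}$, where $U\subseteq G$ is arbitrary, $w\le0.01\log n$ and $\log|G|\le n^{0.01}$.

A codeword $x$ is *$(k,t)$-safe* if every string within distance $k$ of $x$ is within distance $k$ of at most $t$ codewords.

The safe codewords are those that remain after we discard all members of all oversized lists. Checksums include $\sum_i a_ix_i$ for any weights and modulus, weighted counts of short patterns as in [SRB20], and binary syndromes $Hx$ as in [GSY26, CGSY26]. Several checksums can be combined by taking a product of groups.

**Theorem 1.2.** *Fix $k\ge2$. For all $t\ge1$, the number of $(k,t)$-safe codewords of any checksum code is*
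$$O_k\!\left(\frac{2^nt}{n^{k+1/(500t)}}\right).$$

Constructions often impose an additional regularity condition on codewords. The bound allows any such condition that fails rarely enough.

**Corollary 1.3.** *Fix $k\ge2$. Let $\mathcal C$ be a checksum code, and let $\mathcal R\subseteq\{0,1\}^n$ omit at most $2^n/n^{3k+1}$ strings. If $\mathcal C\cap\mathcal R$ is $t$-list decodable from $k$ insertions and deletions, then its size is $O_k(2^nt/n^{k+1/(500t)})$. In particular, if it is a $k$-deletion code, then its size is $O_k(2^n/n^{k+1/500})$.*

The dependence on $t$ is correct. The following statement is a probabilistic form of the construction in [CGSY26], and we include its short proof.

**Theorem 1.4.** *Fix $k\ge2$. For all large $n$ and $1\le t\le n^k$, some checksum code with $w=1$ and $\log|G|=O_k(\log n)$ has $\Omega_k(2^nt/n^{k+k/t})$ codewords that are $(k,t)$-safe.*

Together, the two theorems determine the list size at which these codes reach the packing bound.

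**Corollary 1.5.** *Fix $k\ge2$ and let $t=t(n)\le n^k$. There are checksum codes with $\Omega(2^nt/n^k)$ codewords that are $(k,t)$-safe if and only if $t=\Omega(\log n)$.*

These results do not bound $D(n,k)$ itself. They do not cover the longer substrings and two-colouring used in [EG26], or the second-order run statistics of [GH21]. For $t\ge2$, the proof uses both insertions and deletions, so the corresponding question for deletions alone remains open.

The proof divides part of a string into cells and resamples each cell while preserving its contribution to the checksum, both in place and shifted by one position. Different cells then contribute independently to the decoder's list. A large code makes the expected total contribution substantial. We show that each cell typically contributes little, so there is a Poisson-like chance of an oversized list. Two estimates control the contribution of a cell. One comes from Lin's bound on common subsequences. The other is an entropy argument: the randomness created by shifting a long block hides the effect of moving a bit a short distance, and there are many more such moves than insertion positions.

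## 2 Preliminaries

We write $\log$ for the binary logarithm, $x_L$ for the restriction of $x$ to a set of positions $L$, and $d_{\rm TV}$ for total variation distance. For fixed $j$, a string of length $O(n)$ has $O_j(n^j)$ strings within distance $j$.

**Fact 2.1** (special case of [Lin26, Theorem 1.4]). *Let $1\le r\le j$. If two binary strings of length $N\le n$ have a longest common subsequence of length $N-r$, then they have $O_j(n^{j-r})$ common subsequences of length $N-j$.*

**Fact 2.2** ([Lev66, Lev01]). *A binary string with $\rho$ runs has at least $\binom{\rho-j+1}{j}$ distinct subsequences obtained by $j$ deletions. A binary string of length $n$ has at least $\binom nj$ supersequences of length $n+j$.*

**Fact 2.3** ([McD89]). *Let $f$ be a function of $M$ independent variables, and suppose that changing one variable changes $f$ by at most $c$. Then $\Pr[|f-\mathbb Ef|\ge a]\le2\exp(-2a^2/(Mc^2))$.*

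We measure mutual information $I$ and entropy $H$ in nats. We use the chain rule and the following standard inequalities, the first of which is Pinsker's.

**Fact 2.4** ([CT06]). *We have $I(X;Y)\ge2\,\mathbb E_X\,d_{\rm TV}(P_{Y\mid X},P_Y)^2$. If $X_1,X_2,\dots$ are independent, then $\sum_jI(X_j;Y)\le H(Y)$.*

We also need a lower bound on the upper tail of a sum.

**Lemma 2.5.** *Let $0<\varepsilon\le1$. Let $Z_1,Z_2,\dots$ be finitely many independent variables in $\{0,\dots,t\}$ with $\mathbb EZ_m\le\varepsilon$ and $\sum_m\mathbb EZ_m\ge2t\varepsilon$. Then $\Pr[\sum_mZ_m\ge t]\ge(\varepsilon/4)^{2t}$.*

*Proof.* Greedily form $t$ disjoint groups of variables, each with total mean in $[\varepsilon,2\varepsilon)$. If $W$ is the sum of one group, then $\min(W,t)/t\ge1-\prod(1-Z_m/t)$, with the product taken over that group. Hence
$$\sum_{j=1}^t\Pr[W\ge j]=\mathbb E\min(W,t)\ge t(1-e^{-\varepsilon/t})\ge\varepsilon/2>\sum_{j\ge1}(\varepsilon/4)^j.$$
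So each group has some $j\in\{1,\dots,t\}$ with $\Pr[W\ge j]\ge(\varepsilon/4)^j$. Take groups until their values of $j$ add up to at least $t$. This total is less than $2t$, and the groups are independent. ∎

## 3 Proofs of Theorem 1.2 and Theorem 1.4

Fix a checksum code $\mathcal C$, and let $S$ be its set of $(k,t)$-safe codewords. Implicit constants depend only on $k$, and $n$ is large.

Counting supersequences with Fact 2.2 gives $|S|=O(2^nt/n^k)$. This proves Theorem 1.2 when $t>0.001\log n$, because then $n^{1/(500t)}<4$. Until the end of the proof of that theorem, we therefore assume
$$t\le0.001\log n,\qquad \varepsilon:=n^{-1/(500t)},\qquad |S|\ge K\varepsilon t\,2^n/n^k,\tag{1}$$
where $K=K(k)\ge1$ is chosen later. We will derive a contradiction. Note that $\varepsilon\ge n^{-0.002}$ and $2^n/n^{k+1}=o(|S|)$.

Write each length-$n$ string as $x=uv$, where the *head* $u$ has length $h=\lceil n/2\rceil$ and $v$ is the *tail*. We write $z\prec v$ if $z$ is obtained from $v$ by exactly $k-1$ deletions. Let $\mathcal C^*$ consist of the strings $x$ for which some safe codeword has the same checksum as $x$ and the same last $n-h+w$ bits. Then $S\subseteq\mathcal C^*\subseteq\mathcal C$.

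We first bound the number of ways to change a tail.

**Lemma 3.1.** *For every head $u$ and tail $v$, there are $O(tn^{k-2})$ pairs $(z,v')$ such that $v'\ne v$, $z\prec v$, $z\prec v'$ and $uv'\in\mathcal C^*$.*

*Proof.* Every string $a$ is within distance $k$ of at most $t$ tails $v'$ with $uv'\in\mathcal C^*$. To see this, suppose $v_0$ is one such tail. Choose a safe codeword $u'v_0$ with $F(u'v_0)=F(uv_0)$, where $u'$ and $u$ end in the same $w$ bits. Then $F(u'v')=F(uv')$ for every tail $v'$. So the tails in question give distinct codewords $u'v'$ within distance $k$ of $u'a$, and one of these is safe.

Now consider the tails $v'$ with $d(v,v')=2r$, where $1\le r\le k-1$. Each is within distance $k$ of some string at distance at most $\max(0,2r-k)$ from $v$. Thus $O(tn^{\max(0,2r-k)})$ of them satisfy $uv'\in\mathcal C^*$. By Fact 2.1, each allows $O(n^{k-1-r})$ choices of $z$. The total exponent of $n$ is $\max(k-1-r,\,r-1)\le k-2$. ∎

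We next describe the resampling. Let $y\in\{0,1\}^{h-1}$, which we think of as a head after one deletion. Put
$$M=\lceil n^{0.02}\rceil,\qquad \ell=\lfloor n/(8M^2)\rfloor=\Theta(n^{0.96}).$$
Skip the first $\ell$ positions of $y$, and then mark off consecutive intervals of length $\ell$:
$$L_{1,1},P_{1,1},\dots,L_{1,M},P_{1,M},\ L_{2,1},P_{2,1},\ \dots,\ L_{M,M},P_{M,M}.$$
We call the intervals $L_{m,b}$ *blocks*. The $M$ blocks with first index $m$ form *cell $m$*. Bits outside all blocks are *frozen*.

Let $I_{m,b}$ be $P_{m,b}$ with $2w$ positions removed from each end. Put $I_m=\bigcup_bI_{m,b}$ and $I_*=\bigcup_mI_m$. Then $|I_m|\le n/M$ and $|I_*|\ge n/10$. For $p\in I_*$, define the head
$$\operatorname{ins}_p(y)=y_1\cdots y_{p-1}\,(1-y_p)\,y_p\cdots y_{h-1}.$$
Different values of $p$ give different heads, since the first disagreement with $y$ is at position $p$.

For a block $L$, let
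$$A_L(y)=\sum_i f_i(y_i\cdots y_{i+w-1}),\qquad A'_L(y)=\sum_i f_{i+1}(y_i\cdots y_{i+w-1}),\qquad N_L=A'_L-A_L,$$
where both sums run over the windows $[i,i+w-1]$ that meet $L$. The *summary* $\Sigma(y)$ records the frozen bits and, for each cell, the two sums $\sum_LA_L(y)$ and $\sum_LA'_L(y)$ over its blocks. For uniform $y$, the contents of the cells are independent conditionally on $\Sigma(y)$.

In $F(\operatorname{ins}_p(y)v)$, a block before $p$ contributes $A_L(y)$ and a block after $p$ contributes $A'_L(y)$. Therefore, for $p\in I_{m,b}$,
$$F(\operatorname{ins}_p(y)v)=g-\sum_{a\le b}N_{L_{m,a}}(y),\tag{2}$$
where $g\in G$ is determined by $\Sigma(y)$, $p$ and $v$.

We now analyze a single block $L$. Mark off $J=\lfloor\ell/r\rfloor$ disjoint *segments* of length $r=\lceil n^{0.2}\rceil$ in $L$, and put $\mu=r2^{-2w-1}$. Then $\mu^2/r=\Omega(n^{0.16})$.

Call $c\in\{0,1\}^L$ *balanced* if every segment contains between $\mu/2$ and $4\mu$ occurrences of each of the patterns $0^{2w}1$ and $0^{2w-1}1$. For uniform $c$, these counts have means $(1-o(1))\mu$ and $(2-o(1))\mu$, and changing one bit changes each by at most one. By Fact 2.3, $c$ is balanced except with probability $\exp(-n^{\Omega(1)})$.

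A *move* $\beta$ of $c$ chooses two occurrences of $0^{2w}1$ in the same segment, inserts a zero among the zeros of the first, and deletes a zero from the second. Write $\beta(c)$ for the result and $\mathcal B(c)$ for the set of moves. Different moves give different results, as they change different pairs of zero-runs. Applying $\beta$ to a length-$n$ string $x$ with $x_L=c$ adds an element $\Delta(\beta)\in G$ to $F(x)$. This element does not depend on the rest of $x$.

A balanced string has at least $J\mu^2/10$ moves, at most $8\mu^2$ of which lie in any one segment. It is also the result of at most $16J\mu^2$ pairs $(c,\beta)$, because such a pair is determined by two occurrences of $0^{2w-1}1$ in one segment of the result.

Fix a balanced *reference string* $c_L$ for each block $L$; we choose these in Lemma 3.4. For $g\in G$ and $\beta\in\mathcal B(c_L)$, call $(g,\beta)$ *realized* if some $x\in S$ has $F(x)=g$ and $x_L=\beta(c_L)$. Let
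$$U_L=\{g\in G:(g,\beta)\text{ is realized for at least half of all }\beta\in\mathcal B(c_L)\}.$$

**Lemma 3.2.** *Fix the bits of $y$ outside a block $L$, and let $y_L$ be uniform. For all $g_1,\dots,g_\ell\in G$,*
$$\Pr[\,g_i-N_L(y)\in U_L\text{ for some }i\,]\le n^{-0.1}.$$

*Proof.* Write $N=N_L(y)$ and $\mathcal B=\mathcal B(c_L)$. Define $\|g\|=d_{\rm TV}(N,N+g)$. This function is subadditive, and $\|-g\|=\|g\|$. We first show that $\|\Delta(\beta)\|$ is small on average.

For each $j$ with $W_j=[j-w+1,j+w-1]\subseteq L$, put $\eta_j=I(y_{W_j};N)$. These intervals split into $2w-1$ families of disjoint intervals, so Fact 2.4 gives $\sum_j\eta_j\le2w\ln|G|$. Each value $a$ of $y_{W_j}$ has probability $2^{-(2w-1)}$. By Fact 2.4 again, conditioning on $y_{W_j}=a$ changes the law of $N$ by at most $2^{w-1}\sqrt{\eta_j}$ in total variation.

Let $a'$ be $a$ with its middle bit flipped. This flip adds an element $b_{j,a}$ to $N$ that depends only on $j$ and $a$. So the law of $N$ given $a'$ is the translate by $b_{j,a}$ of its law given $a$, and
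$$\|b_{j,a}\|\le2^w\sqrt{\eta_j}\qquad\text{for every }a.\tag{3}$$

Consider a move $\beta$ whose two occurrences start at positions $s<s'$. It shifts the bits in $Q=[s+2w,s'-1]$ one position to the right. Let $e\in\{0,1\}^{n-1}$ agree with $c_L$ on $Q$ and be zero elsewhere. Since $Q$ has $2w$ zeros on either side in $c_L$, we have $\Delta(\beta)=F(0e)-F(e0)$.

This last expression vanishes for the all-zero string, and flipping a bit $j\in Q$ changes it by some $b_{j,a}$. Building $e$ one bit at a time and applying (3) gives $\|\Delta(\beta)\|\le2^w\sum_{j\in Q}\sqrt{\eta_j}$. Each segment contains at most an $80/J$ fraction of the moves. For uniform $\beta\in\mathcal B$, Cauchy–Schwarz therefore gives
$$\mathbb E\|\Delta(\beta)\|\le\frac{80}{J}\,2^w\sqrt{2w\ell\ln|G|}=O\big(n^{0.2+0.01+0.005-0.48}\sqrt{\log n}\big)\le n^{-0.25}.\tag{4}$$

Next, for every $g\in G$, at most $t$ moves $\beta$ make $(g+\Delta(\beta),\beta)$ realized. Indeed, suppose $\beta_0$ does, with witness $x\in S$. Replace $x_L$ by $c_L$ to obtain a string $x^\circ$ with checksum $g$. Each of the moves in question takes $x^\circ$ to a different codeword within distance $2\le k$. One of these codewords is $x$, which is safe.

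Finally, take $\beta$ uniform and independent of $N$. By the definitions of $U_L$ and $\|\cdot\|$,
$$\begin{aligned}
\tfrac12\Pr[\exists i:g_i-N\in U_L]
&\le\Pr[\exists i:(g_i-N,\beta)\text{ is realized}]\\
&\le\mathbb E\|\Delta(\beta)\|+\Pr[\exists i:(g_i-N+\Delta(\beta),\beta)\text{ is realized}]\\
&\le n^{-0.25}+\ell t/|\mathcal B|.
\end{aligned}$$
Since $|\mathcal B|=\Omega(\ell n^{0.16})$ and $t\le\log n$, the lemma follows. ∎

We need to apply this lemma after conditioning on the summary. Call $y$ *regular at $(m,b)$* if, for uniform $\tilde y$,
$$\Pr\big[\tilde y_{L_{m,b}}=y_{L_{m,b}}\ \big|\ \Sigma(\tilde y)=\Sigma(y),\ \tilde y_{L_{m,a}}=y_{L_{m,a}}\text{ for all }a<b\big]\le2\cdot2^{-\ell}.$$
This property depends only on the bits in, or within distance $w-1$ of, the blocks of cell $m$.

For $p\in I_{m,b}$ and a tail $v$, call $(p,v)$ a *hit for $y$ in cell $m$* if $\operatorname{ins}_p(y)v\in\mathcal C^*$. The hit is *certified* if, in addition, $y$ is regular at $(m,b)$ and $F(\operatorname{ins}_p(y)v)\in U_{L_{m,b}}$. By (2), the hits and certified hits in cell $m$ are determined by $\Sigma(y)$ and the contents of that cell.

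**Lemma 3.3.** *Fix a tail $v$ and a cell $m$, and let $y$ be uniform subject to a given summary. The probability that some $(p,v)$ is a certified hit for $y$ in cell $m$ is at most $2Mn^{-0.1}$.*

*Proof.* Fix $b$, and condition also on the blocks $L_{m,a}$ with $a<b$. Put $L=L_{m,b}$. By (2), the checksums for $p\in I_{m,b}$ have the form $g_p-N_L(y)$ with $g_p$ fixed. Each value of $y_L$ that makes $y$ regular at $(m,b)$ has conditional probability at most $2\cdot2^{-\ell}$. Lemma 3.2 therefore bounds the probability of a certified hit with $p\in I_{m,b}$ by $2n^{-0.1}$. Sum over $b$. ∎

A *pattern* of $x=uv$ is a pair $(p,z)$ with $p\in I_*$, $u_p\ne u_{p+1}$ and $z\prec v$. For such a pattern, let $y$ denote $u$ with position $p$ deleted. Then $u=\operatorname{ins}_p(y)$, and $yz$ is obtained from $x$ by $k$ deletions. The pattern is *certified* if $(p,v)$ is a certified hit for $y$. Every string has at most $n^k$ patterns.

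**Lemma 3.4.** *There is $\kappa=\kappa(k)>0$, independent of $K$, such that for some choice of reference strings, at least half of the safe codewords have at least $\kappa n^k$ certified patterns each.*

*Proof.* We remove three sets of safe codewords, each of size $o(|S|)$.

First, all but $2^ne^{-\Omega(n)}$ strings have $u_p\ne u_{p+1}$ for at least $|I_*|/3$ positions $p\in I_*$, and have at least $n/5$ runs in their tail. By Fact 2.2, such a tail has $\Omega(n^{k-1})$ subsequences $z\prec v$.

Second, consider regularity. For uniform $y$, let $\theta_b$ be the mutual information between $y_{L_{m,b}}$ and the two sums recorded for cell $m$, conditionally on the frozen bits and the earlier blocks of that cell. The chain rule gives $\sum_b\theta_b\le2\ln|G|$. For distributions $\nu$ and $\nu_0$, the set where $\nu>2\nu_0$ has $\nu$-measure at most $2d_{\rm TV}(\nu,\nu_0)$. So by Fact 2.4, $y$ is irregular at $(m,b)$ with probability at most $\sqrt{2\theta_b}$. The average of this over $b$ is at most $2\sqrt{\ln|G|/M}=o(1)$.

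Now take $x=uv$ uniform and delete a position $p\in I_{m,b}$ from $u$. The result is uniform, and whether it is regular at $(m,b)$ does not depend on which $p\in I_{m,b}$ we chose. The fractions of irregular indices $b$ in different cells depend on disjoint sets of bits of $x$. By Fact 2.3, all but $2^ne^{-\Omega(M)}$ strings have at most $M^2/20$ irregular pairs $(m,b)$.

Third, we choose the reference strings. Put $S_g=\{x\in S:F(x)=g\}$, and call $g$ *popular* if $|S_g|\ge2^n/(|G|n^{k+1})$. The other values account for $o(|S|)$ safe codewords. Let $\delta_L(g)$ be the fraction of strings in $\{0,1\}^L$ that do not occur as $x_L$ for any $x\in S_g$. Since $\prod_L(1-\delta_L(g))\ge|S_g|/2^n$, every popular $g$ satisfies
$$\sum_L\delta_L(g)\le\ln(|G|n^{k+1})=o(M^2).$$

Choose each $c_L$ uniformly. If $c_L$ is balanced and $g\notin U_L$, then at least half of its moves lead to strings that do not occur. Such a $c_L$ has at least $J\mu^2/10$ moves. A balanced string is the result of at most $16J\mu^2$ moves, and any string is the result of at most $n^2$. Double counting gives
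$$\Pr[c_L\text{ is balanced and }g\notin U_L]\le320\,\delta_L(g)+\exp(-n^{\Omega(1)}).$$
All the $c_L$ are balanced with probability $1-o(1)$. Hence there is a balanced choice for which only an $o(1)$ fraction of the pairs $(x,L)$ with $x\in S$ have $F(x)\notin U_L$. For this choice, all but $o(|S|)$ safe codewords have at most $M^2/20$ such blocks.

The sets $I_{m,b}$ have equal sizes. So each remaining safe codeword has at least $(1/3-1/10)|I_*|\cdot\Omega(n^{k-1})$ certified patterns. ∎

Fix these reference strings, and take $K=\max(1,32/\kappa)$. Let $X_m(y,z)$ be the number of certified hits $(p,v')$ for $y$ in cell $m$ with $z\prec v'$. Define
$$\lambda_m(y,z)=\mathbb E\big[\min(X_m(\tilde y,z),t)\ \big|\ \Sigma(\tilde y)=\Sigma(y)\big].$$
Call cell $m$ *light* for $(y,z)$ if $\lambda_m(y,z)\le\varepsilon$. Call a pattern $(p,z)$ with $p\in I_m$ *rich* if the values $\lambda_j(y,z)$, summed over the light cells $j>m$, total at least $3t\varepsilon$.

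**Lemma 3.5.** *At least $\kappa|S|/16$ safe codewords have at least $\kappa n^k/16$ rich patterns each.*

*Proof.* Fix $x=uv$ and $p\in I_m$, which determine $y$. We bound the hits with tail $v$ by Lemma 3.3 and those with any other tail by Lemma 3.1. This gives
$$\sum_{z\prec v}\lambda_m(y,z)\le n^{k-1}\cdot2tMn^{-0.1}+|I_m|\cdot O(tn^{k-2})=o(\varepsilon n^{k-1}).$$
So for all but $o(n^k)$ patterns of $x$, the pattern's own cell is light. By Lemma 3.4, the safe codewords have at least $\kappa|S|n^k/4$ certified patterns whose own cell is light.

We count those that are not rich. Fix a summary and a string $z$. Let $\mathcal M$ be the set of light cells $m$ for which the later light cells have total $\lambda$ less than $3t\varepsilon$. Considering the least element of $\mathcal M$ shows that $\sum_{m\in\mathcal M}\lambda_m\le4t\varepsilon$.

The hits counted by $X_m(y,z)$ give distinct codewords at distance $k$ from $yz$. So $X_m(y,z)\le t$ whenever $(y,z)$ comes from a pattern of a safe codeword. The number of patterns we are counting is therefore at most
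$$\sum_{y,z}\ \sum_{m\in\mathcal M}\min(X_m(y,z),t)=\sum_{y,z}\ \sum_{m\in\mathcal M}\lambda_m(y,z)\le4t\varepsilon\,2^{n-k}\le\kappa|S|n^k/8.$$
The equality holds because $\mathcal M$ depends only on $\Sigma(y)$ and $z$, and the last step uses (1).

Thus the safe codewords have at least $\kappa|S|n^k/8$ rich patterns in total. Each has at most $n^k$, and the lemma follows. ∎

We now show that a string with this many rich patterns is very unlikely to be safe.

**Lemma 3.6.** *At most $2^n\exp(-n^{0.003})$ safe codewords have $\kappa n^k/16$ or more rich patterns.*

*Proof.* Call a pattern $(p,z)$ of $x=uv$, with $p\in I_m$, *overloaded* if $y$ has at least $t$ hits $(p',v')$ in cells after $m$ with $z\prec v'$ and $v'\ne v$. These hits need not be certified. They give $t$ codewords other than $x$ at distance $k$ from $yz$, so a safe codeword has no overloaded pattern.

Take $x$ uniform in $\{0,1\}^n$ and write $x=x_1\hat yv$ with $\hat y\in\{0,1\}^{h-1}$. Condition on $x_1$, $\Sigma(\hat y)$ and $v$. This fixes $F(x)$ and the set of patterns of $x$. The contents $C_1,\dots,C_M$ of the cells of $\hat y$ remain independent.

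Consider a pattern $(p,z)$ with $p\in I_m$. Its string $y$ agrees with $\hat y$ from position $p$ onward. For $p'\in I_j$ with $j>m$, the strings $x$ and $\operatorname{ins}_{p'}(y)v'$ agree before position $p$, and
$$F(\operatorname{ins}_{p'}(y)v')=F(x)-\sum_{L\text{ between }p\text{ and }p'}N_L(\hat y)+g,$$
where $g$ depends only on $p,p',v,v'$ and the frozen bits of $\hat y$. The sum over each complete cell is fixed. Hence whether $(p',v')$ is a hit depends only on $C_m$ and $C_j$.

Suppose $C_1,\dots,C_m$ are fixed as well. This determines $\Sigma(y)$, and the later cells have exactly their conditional distribution given $\Sigma(y)$. For $j>m$, let $Z_j$ be the number of certified hits $(p',v')$ in cell $j$ with $z\prec v'$ and $v'\ne v$, truncated at $t$. These variables are independent, and Lemma 3.3 gives
$$\lambda_j(y,z)-2tMn^{-0.1}\le\mathbb EZ_j\le\lambda_j(y,z).$$
If the pattern is rich, the means for the light cells add up to at least $3t\varepsilon-2tM^2n^{-0.1}\ge2t\varepsilon$. By Lemma 2.5 and (1), a rich pattern is overloaded with conditional probability at least
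$$(\varepsilon/4)^{2t}=n^{-0.004}\,16^{-t}\ge n^{-0.008}.\tag{5}$$
By the previous paragraph, this conditional probability depends only on $C_m$.

Let $\Phi(x)$ be the number of overloaded patterns of $x$, and let
$$\Psi(x)=\sum_{m=1}^M\ \sum_{\substack{\text{patterns }(p,z)\\ p\in I_m}}\Pr[(p,z)\text{ is overloaded}\mid C_m].$$
Then $\mathbb E[\Psi-\Phi]=0$. By (5), every codeword counted in the lemma has $\Psi-\Phi\ge\kappa n^{k-0.008}/16$.

Changing $C_j$ changes $\Psi$ by at most $|I_j|n^{k-1}\le n^k/M$. It can affect whether a pattern $(p,z)$ is overloaded in only two cases.

- The position $p$ lies in $I_j$. There are at most $n^k/M$ such patterns.
- Before or after the change, the pattern has a hit $(p',v')$ in cell $j$ with $z\prec v'$ and $v'\ne v$. There are at most $n^2/M$ pairs $(p,p')$. For each, Lemma 3.1 with the head $\operatorname{ins}_{p'}(y)$ leaves $O(tn^{k-2})$ choices of $z$.

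So changing one cell changes $\Psi-\Phi$ by $O(tn^k/M)$. By Fact 2.3,
$$\Pr\big[\Psi-\Phi\ge\kappa n^{k-0.008}/16\big]\le2\exp\big(-\Omega(Mn^{-0.016}/t^2)\big)\le\exp(-n^{0.003}).$$
Averaging over $x_1$, $\Sigma(\hat y)$ and $v$ completes the proof. ∎

*Proof of Theorem 1.2.* Under (1), Lemmas 3.5 and 3.6 give $\kappa|S|/16\le2^n\exp(-n^{0.003})$, which contradicts (1) for large $n$. Hence $|S|<K\varepsilon t\,2^n/n^k$ whenever $t\le0.001\log n$. Larger $t$ was handled at the start of the section. ∎

*Proof of Corollary 1.3.* A codeword of $\mathcal C\cap\mathcal R$ at distance more than $2k$ from every string in $\{0,1\}^n\setminus\mathcal R$ is $(k,t)$-safe in $\mathcal C$. There are at most $O(n^{2k})\cdot2^n/n^{3k+1}=O(2^n/n^{k+1})$ other codewords. Apply Theorem 1.2. ∎

It remains to prove the lower bound.

*Proof of Theorem 1.4.* Choose $B=B(k)\ge1$ so that every string of length at most $n+k$ has at most $Bn^k$ strings within distance $k$. Let $F(x)=Hx$ for a uniformly random binary matrix $H$ with $\lceil\log(4B^4n^{4k})\rceil$ rows. Put each syndrome in $U$ independently with probability
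$$\rho=\frac{t}{4eB^2n^{k+k/t}}.$$

Fix $x$. With probability at least $3/4$, the length-$n$ strings within distance $2k$ of $x$ have distinct syndromes, since there are at most $B^2n^{2k}$ of them. Conditionally on such an $H$ and on $F(x)\in U$, the probability that $x$ is not safe is at most
$$Bn^k\left(\frac{eBn^k\rho}{t}\right)^t=B(4B)^{-t}\le\frac14.$$
The expected number of safe codewords is therefore at least $\rho2^n/2$. ∎
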